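# Seven Histogram Matchings Turn Any Image into Any Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redistributor matches the histogram of an image to that of a reference. Applied to pixel values, it keeps their ranking. Applied to Fourier amplitudes, it keeps their ranking and all phases. We ask what is kept when the two operations are used in sequence, and show that nothing is. On every sufficiently large grid, seven steps transform any image with distinct pixel values exactly into any other. Seven is optimal whenever the number of pixels is even or the side lengths are coprime. Three steps already take almost every image with $N$ pixels to any given target outside a fixed set of $O(\log^3N)$ pixels.

**Keywords** Histogram matching · Quantile transform · Fourier phase · Contrast invariance

## I. Introduction

There are two classical descriptions of the content of an image, as opposed to its style. One identifies content with the level sets, i.e. with the ranking of the pixels by brightness [2]. The other identifies it with the Fourier phases [3].

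The Redistributor of Harar, Elbrächter, Dörfler and Johnson [1] can be run so as to respect either description. It applies an increasing map $F_T^{-1}\circ F_S$ to a collection of numbers, which may be the pixel values or the Fourier amplitudes. The same paper also chains several redistributions in different color spaces, and it names fidelity of content as an advantage of the method.

This suggests chaining the pixel and Fourier versions. Each step receives only a histogram, which has no spatial arrangement, and each step preserves one notion of content exactly. Does a chain of bounded length still retain something of the input? If not, how many steps does it take to replace the picture by an arbitrary other one? We show that the answer is seven, independently of the resolution.

## II. Related Work

Alternating between a constraint on the values and a constraint on the spectrum is the basis of iterated surrogate data [5] and of the SHINE toolbox [6]. These methods seek a signal that fits two fixed targets, whereas we study the set of all signals that can be reached. Phase is known to determine a finite sequence up to scale under mild conditions [4]. That result uses a support constraint which is absent here.

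A generic $N\times N$ matrix is a product of at most $2N-1$ diagonal and circulant factors [7]. In that setting the multipliers are unrestricted, so moving one generic vector to another takes a single factor. Our difficulty is that every step is monotone and has the same profile at all coordinates.

For distributions rather than individual images, alternating monotone maps and rotations is universal as the depth tends to infinity [8]. Three affine coupling layers are also universal if they may be badly conditioned [9]. We are not aware of earlier bounds for the question studied here.

We borrow three ideas. Encoding information at widely separated scales is used in [9]. A very bright reference pixel, which makes the amplitudes depend almost linearly on the rest of the image, is the principle of Fourier holography [10]. Finally, small random subsets of a group have small Fourier coefficients [11].

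## III. Our Contribution

We prove that seven steps suffice on all sufficiently large grids (Theorem VI.5). We also construct an image whose negative cannot be reached in six steps, provided the number of pixels is even or the side lengths are coprime (Theorem VI.7). Three of the seven steps are Fourier steps, and this number cannot be lowered even if the amplitudes may be replaced without regard to their ranking. Lastly, we show that three steps suffice outside a very small set of pixels, and that eleven steps suffice on every grid with at least 17 pixels.

## IV. Description of the Method

Let $G=\mathbb Z_m\times\mathbb Z_n$ and $N=mn$, where $m=1$ is allowed. At most four $x\in G$ satisfy $2x=0$, and at most four characters of $G$ are real. An *image* is a function $u\colon G\to\mathbb R$. We write
$$\hat u(\chi)=\sum_{x\in G}u(x)\bar\chi(x),\qquad u(x)=\frac1N\sum_{\chi}\hat u(\chi)\chi(x).$$

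**Definition IV.1.** A *pixel step* is a map $u\mapsto\varphi\circ u$, where $\varphi$ is an increasing homeomorphism of $\mathbb R$. A *Fourier step* is a map
$$\hat u(\chi)\mapsto\psi(|\hat u(\chi)|)\,\frac{\hat u(\chi)}{|\hat u(\chi)|},$$
where $\psi$ is an increasing homeomorphism of $[0,\infty)$ and zero coefficients remain zero.

These are the two transformations of [1], with the target histogram left free. The steps of each kind form a group, and all steps commute with translations.

An image is *tie-free* if its values are pairwise distinct. It then defines a *ranking* of $G$, listed from brightest to darkest. By piecewise linear interpolation, any two images with the same ranking are joined by a pixel step. Likewise, two images with nonzero Fourier coefficients are joined by a Fourier step if their phases agree and their amplitudes are ordered in the same way.

We call two rankings *neighbors* if a Fourier step takes some image with the first ranking to some image with the second. We denote by $K(G)$ the smallest number of steps that suffices to join any two tie-free images.

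## V. Algorithms

To join $u$ to $v$, we connect their rankings through two intermediate rankings $\rho$ and $\lambda$. The ranking $\lambda$ is a neighbor of the ranking of $v$ that is determined by a few Fourier coefficients. These coefficients can be produced by a sparse set $X$ of dark pixels. The ranking $\rho$ is a neighbor of the ranking of $u$ in which $X$ is the set of darkest pixels.

**Algorithm 1.** *Input:* tie-free images $u,v$.

1. Choose a generic image $a$ with the ranking of $v$, and find its leading characters (Lemma VI.1).
2. Draw a small random set $X$. Construct $b\le0$, supported on $X$, whose largest nonconstant modes are these characters, with the phases of $a$ (Lemma VI.2).
3. Construct $u_1$ with the ranking of $u$, and a Fourier step $u_1\mapsto u_2$ after which the darkest pixels are those of $X$, ordered as in $b$ (Lemma VI.4).
4. Put $u_3=b+s\,u_2$ for a small $s>0$. Let $u_4$ and $u_5$ be sharpenings of $u_3$ and $a$ (Section VI-A).

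*Output:* the chain
$$u\xrightarrow{P}u_1\xrightarrow{F}u_2\xrightarrow{P}u_3\xrightarrow{F}u_4\xrightarrow{P}u_5\xrightarrow{F}a\xrightarrow{P}v. \tag{1}$$

## VI. Mathematical Considerations

We will use two standard facts. The first is Hoeffding's inequality [12]: the mean of $M$ independent centered random variables with values in $[-1,1]$ exceeds $s$ in modulus with probability at most $2e^{-Ms^2/2}$.

The second concerns *generic phases*. Fix nonzero amplitudes, and vary the phases of an image $u$ on a conjugation-invariant family of non-real characters. If some member of the family satisfies $\chi(x)\ne\chi(x')$, then $u(x)-u(x')$ is a nonconstant analytic function of these phases. It is therefore nonzero for almost every choice of them.

### A. Rankings Determined by Few Coefficients

Call an image $a$ *regular* if its amplitudes at the nontrivial characters are distinct up to conjugation, and
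$$\Delta_a(\chi;x,x'):=\operatorname{Re}\big[\hat a(\chi)(\chi(x)-\chi(x'))\big]\neq0\quad\text{whenever }\chi(x)\ne\chi(x').$$
Each condition excludes the zero set of a nonzero polynomial. Hence the regular images form an open dense set of full measure, and every ranking is attained by one of them.

Given a regular $a$, go through the nontrivial characters in order of decreasing amplitude. Retain each one that lies outside the group generated by its predecessors. We call the retained characters $\gamma_1,\dots,\gamma_r$ the *leading characters* of $a$. They generate the dual group. Each of them at least doubles the group generated so far, so $r\le\log_2N$. Let $\Gamma$ consist of the leading characters and their conjugates.

Define $U(a)$ as the set of images $b$ with the following two properties:

- $|\hat b(\gamma_1)|>\dots>|\hat b(\gamma_r)|>|\hat b(\chi)|$ for all nontrivial $\chi\notin\Gamma$.
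- $\Delta_b(\gamma_j;x,x')$ has the sign of $\Delta_a(\gamma_j;x,x')$ whenever $\gamma_j(x)\neq\gamma_j(x')$.

This set is open and invariant under multiplication by positive numbers.

If $A_1>A_2>\cdots$ are the distinct nonzero amplitudes of an image, we *sharpen* it by applying a Fourier step with $\psi(A_k)=\varepsilon^k$, for a sufficiently small $\varepsilon>0$.

**Lemma VI.1.** *Let $a$ be regular. The sharpenings of $a$ and of every $b\in U(a)$ are tie-free and have the same ranking $\lambda(a)$. This ranking depends only on the list of leading characters of $a$ and their phases.*

*Proof.* A sharpened image has the form $\sum_k\varepsilon^kp_k$, where $p_k$ is the sum of the normalized modes of amplitude $A_k$. For small $\varepsilon$, two pixels are compared by the first $p_k$ that distinguishes them. The trivial character only contributes a constant.

Let $x\ne x'$, and let $j$ be the first index with $\gamma_j(x)\ne\gamma_j(x')$. Both for $a$ and for $b$, every character with larger amplitude than $\gamma_j$ lies in the group generated by $\gamma_1,\dots,\gamma_{j-1}$. Such a character takes equal values at $x$ and $x'$. The comparison is therefore decided by the sign of $\Delta_a(\gamma_j;x,x')$ in one case and of $\Delta_b(\gamma_j;x,x')$ in the other. These signs are nonzero and equal. ∎

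### B. Producing These Coefficients with Few Pixels

Put
$$\eta=\frac1{12\log_2N},\qquad M=\lceil8\eta^{-2}\ln N\rceil=O(\log^3N).$$
We call pixels $x_1,\dots,x_M$ *balanced* if $e(\chi):=\frac1M\sum_i\chi(x_i)$ satisfies $|e(\chi)|\le\eta$ for every nontrivial $\chi$. Apply Hoeffding's inequality to the real and imaginary parts. Independent uniform pixels then fail to be balanced with probability at most $4Ne^{-M\eta^2/4}\le4/N$.

**Lemma VI.2.** *Let $X=\{x_1,\dots,x_M\}$ be balanced and let $a$ be regular. Then $U(a)$ contains an image that is negative on $X$ and zero elsewhere.*

*Proof.* Choose numbers $t_\gamma$, $\gamma\in\Gamma$, with the phases of $\hat a(\gamma)$, such that $t_{\bar\gamma}=\overline{t_\gamma}$ and
$$2>|t_{\gamma_1}|>\dots>|t_{\gamma_r}|>1.$$
For $f=\sum_{\gamma\in\Gamma}f_\gamma\gamma$ put
$$b=\frac1M\sum_{i=1}^M\big(f(x_i)-6r\big)\delta_{x_i},\qquad\text{so that}\qquad \hat b(\chi)=\sum_{\gamma\in\Gamma}f_\gamma\,e(\gamma\bar\chi)-6r\,e(\bar\chi). \tag{2}$$

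The equations $\hat b(\gamma)=t_\gamma$, $\gamma\in\Gamma$, form a linear system for the $f_\gamma$. Its matrix is the identity plus a matrix whose absolute row sums are at most $2r\eta\le1/6$. Its right-hand sides $t_\gamma+6r\,e(\bar\gamma)$ have modulus less than $5/2$. So there is a unique solution, and it satisfies $|f_\gamma|<3$. Uniqueness implies $f_{\bar\gamma}=\overline{f_\gamma}$.

Thus $f$ is real and $|f|<6r$, which makes $b$ negative on $X$. For nontrivial $\chi\notin\Gamma$, formula (2) gives $|\hat b(\chi)|\le12r\eta\le1$. Hence $b\in U(a)$. ∎

### C. Choosing the Darkest Pixels

We now show that one Fourier step can make a random set $X$ the darkest part of the image, whatever the initial ranking. Let $\sigma$ be a ranking $z_0,z_1,\dots,z_{N-1}$ with $z_0=0$. For $j\geq1$, call $z_j$ a *record* if it lies outside the subgroup generated by its predecessors. Let $E$ consist of $0$ and the records. Then $|E|\le1+\log_2N$.

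For $0<\varepsilon<1$ write $\varepsilon_j=\varepsilon^{2^j-1}$. The image
$$u^\varepsilon=\sum_j\varepsilon_j\delta_{z_j}$$
has ranking $\sigma$. Define $w^\varepsilon$ by the same formula from the shorter list consisting of $0$ and the records, numbered consecutively. The next lemma says that this sparse image orders the amplitudes exactly as the full one does.

**Lemma VI.3.** *Let $\chi'\notin\{\chi,\bar\chi\}$. For all sufficiently small $\varepsilon$ and $\varepsilon'$, the numbers*
$$|\widehat{u^\varepsilon}(\chi)|-|\widehat{u^\varepsilon}(\chi')|\qquad\text{and}\qquad|\widehat{w^{\varepsilon'}}(\chi)|-|\widehat{w^{\varepsilon'}}(\chi')|$$
*are nonzero and have the same sign.*

*Proof.* Let $j$ be the first index such that $\chi'$ agrees with neither $\chi$ nor $\bar\chi$ on $\{z_0,\dots,z_j\}$. Conjugating $\chi'$ does not change its amplitude, so we may assume that $\chi'=\chi$ on $z_0,\dots,z_{j-1}$. Then $D:=\bar\chi(z_j)-\bar\chi'(z_j)\neq0$, and $z_j$ is a record. Expanding the squares gives
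$$|\widehat{u^\varepsilon}(\chi)|^2-|\widehat{u^\varepsilon}(\chi')|^2=2\varepsilon_j\sum_{i<j}\varepsilon_i\operatorname{Re}[D\chi(z_i)]+O(\varepsilon_{j+1}).$$
We have $\varepsilon_{j+1}=o(\varepsilon_j\varepsilon_i)$ for $i<j$. The sign is therefore that of the first nonzero term in the sum, provided there is one.

If $\operatorname{Re}D\ne0$, this is the term $i=0$. Otherwise $D$ is purely imaginary and $\chi'(z_j)=\bar\chi(z_j)$. In that case some $\chi(z_i)$ with $i<j$ is non-real, since $\chi'$ would otherwise agree with $\bar\chi$ on $z_0,\dots,z_j$. The first such $z_i$ gives the first nonzero term. It is a record, because $\chi$ is real on the subgroup generated by its predecessors.

In both cases the deciding pixels belong to $E$. Deleting non-records does not change the subgroup generated before any record. The same computation for $w^{\varepsilon'}$ therefore selects the same pixels and gives the same sign. ∎

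Assume $N>4$, and let $y=z_q$ be the first pixel with $2y\ne0$. We call $X$ *admissible* for $\sigma$ if the $6|X|$ points
$$\pm x,\quad\pm(x+y),\quad\pm(x-y)\qquad(x\in X)$$
are distinct and lie outside $E-E$.

**Lemma VI.4.** *Let $X$ be admissible for $\sigma$. Then $\sigma$ has a neighbor whose $|X|$ darkest pixels are those of $X$, in any prescribed order.*

*Proof.* Fix a sufficiently small $\varepsilon'$ and let $B_0$ be the autocorrelation of $w^{\varepsilon'}$. It is even, nonnegative and supported on $E-E$. Its transform $\hat B_0=|\widehat{w^{\varepsilon'}}|^2$ is positive. By Lemma VI.3, it strictly orders the conjugate pairs of characters as $|\widehat{u^\varepsilon}|$ does, for all small $\varepsilon$.

Let $h$ be an even function supported on $\pm X$, with $|h|<1/4$, whose values on $X$ are distinct and in the prescribed order. Put
$$B=B_0+\beta\big(\mathbf 1_{\pm(X+y)}-\mathbf 1_{\pm X}+\varepsilon_qh\big).$$
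Here $\beta>0$ is fixed so small that, for all $\varepsilon<1$, the real function $\hat B$ is positive and ordered as $\hat B_0$. For small $\varepsilon$, a Fourier step then takes $u^\varepsilon$ to the image $g$ defined by
$$\hat g=\hat B\,\widehat{u^\varepsilon}/|\widehat{u^\varepsilon}|.$$

All characters are real at the pixels preceding $y$. Consequently, as $\varepsilon\to0$,
$$\operatorname{Re}\widehat{u^\varepsilon}(\chi)=1+O(\varepsilon),\qquad \operatorname{Im}\widehat{u^\varepsilon}(\chi)=\varepsilon_q\operatorname{Im}\bar\chi(y)+o(\varepsilon_q).$$
The phase factor $\widehat{u^\varepsilon}/|\widehat{u^\varepsilon}|$ is thus $1+\frac{\varepsilon_q}2(\bar\chi(y)-\chi(y))+o(\varepsilon_q)$. Inverting the transform, we get
$$g(z)=B(z)+\frac{\varepsilon_q}2\big(B(z-y)-B(z+y)\big)+o(\varepsilon_q).$$

For $x\in X$, admissibility gives $B(\pm(x+y))=\beta$ and $B(\pm(x-y))=0$. Hence
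$$g(x)=-\beta+\beta\varepsilon_q\big(h(x)-\tfrac12\big)+o(\varepsilon_q),\qquad g(-x)=-\beta+\beta\varepsilon_q\big(h(x)+\tfrac12\big)+o(\varepsilon_q).$$
Outside $\pm X$ we have $B\ge0$, and so $g\ge-O(\varepsilon_q)$. For small $\varepsilon$, the pixels of $X$ are therefore strictly darker than all others, and they appear in the prescribed order.

It remains to remove any ties. Replace $g$ by a nearby tie-free image $g'$, and replace the phases of $u^\varepsilon$ by those of $g'$. All inequalities used above are strict and all amplitudes are nonzero. If $g'$ is close enough to $g$, then the modified source still has ranking $\sigma$ and is joined to $g'$ by a Fourier step. ∎

**Theorem VI.5.** *There is an absolute constant $N_0$ such that, whenever $N\ge N_0$, any two tie-free images are joined by seven steps of the form (1).*

*Proof.* Translate both images so that the brightest pixel of $u$ is $0$. Let $\sigma$ be the ranking of $u$, and choose a regular image $a$ with the ranking of $v$.

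Draw $x_1,\dots,x_M$ independently and uniformly, and consider the ways in which admissibility can fail.

- A given coincidence between points arising from two different indices has probability $1/N$.
- Since $2y\neq0$, a coincidence between points arising from one index $i$ prescribes $2x_i$. It has probability at most $4/N$.
- Each point falls in $E-E$ with probability at most $|E|^2/N$.

The total probability is $O((M^2+M\log^2N)/N)$, which tends to zero uniformly in $\sigma$ and in the shape of the grid. For large $N$ we can therefore choose $X$ both admissible and balanced.

Take $b\in U(a)$ from Lemma VI.2. Order $X$ according to $b$, breaking ties arbitrarily. Lemma VI.4 gives a Fourier step $u_1\mapsto u_2$, where $u_1$ has ranking $\sigma$ and $u_2$ is tie-free with $X$ at the bottom in this order.

For every $s>0$, the image $u_3=b+su_2$ has the ranking of $u_2$. For small $s$ it also belongs to the open set $U(a)$. By Lemma VI.1, the sharpenings $u_4$ of $u_3$ and $u_5$ of $a$ have the same ranking. The inverse of the sharpening takes $u_5$ to $a$, and a pixel step takes $a$ to $v$. ∎

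### D. Optimality

The lower bound rests on rankings in which no Fourier step can reverse the comparison between the brightest and the darkest pixel. Call a ranking *rigid* in either of the following cases.

1. The group is cyclic, identified with $\mathbb Z_N$, and the ranking is $0,1,\dots,N-1$. Here we put $t=1$.
2. The element $t\in G$ has order two. The ranking begins with $0$, ends with $t$, and lists the two members of every other coset $\{x,x+t\}$ consecutively.

The first case is available when $\gcd(m,n)=1$, and the second when $N$ is even.

**Lemma VI.6.** *Let $u$ have a rigid ranking. If an image $g$ is obtained by multiplying each Fourier coefficient of $u$ by a positive number, then $g(0)>g(-t)$.*

*Proof.* Put $T_u(\chi)=\operatorname{Re}[\hat u(\chi)(1-\bar\chi(t))]$, so that
$$u(0)-u(-t)=\frac1N\sum_\chi T_u(\chi). \tag{3}$$
We claim that every term is nonnegative. Up to a constant, which does not affect $T_u$, the image $u$ is a positive combination of the indicators of nonempty proper initial segments $S$ of its ranking. It suffices to check the claim for these indicators.

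In the first case $S=\{0,\dots,k-1\}$, and telescoping gives $T_{\mathbf 1_S}(\chi)=1-\operatorname{Re}\chi(k)\ge0$.

In the second case the term vanishes if $\chi(t)=1$. If $\chi(t)=-1$, every complete coset in $S$ cancels. What remains is $0$ and at most one other pixel $x$. Then $T_{\mathbf 1_S}(\chi)$ equals $2$ or $2+2\operatorname{Re}\chi(x)$, which proves the claim.

Since $u(0)>u(-t)$, at least one term of (3) is positive. Multiplying the terms by positive numbers keeps their sum positive. ∎

**Theorem VI.7.** *Let $N$ be sufficiently large. If $N$ is even or $\gcd(m,n)=1$, then $K(G)=7$. On all remaining grids, $5\le K(G)\le7$.*

*Proof.* Let $u$ have a rigid ranking. We first show that reaching $-u$ takes at least three Fourier steps. By merging steps and inserting identities, a chain with at most two of them can be written as
$$u\xrightarrow{P}u'\xrightarrow{F}g\xrightarrow{P}g'\xrightarrow{F}u''\xrightarrow{P}-u.$$
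Lemma VI.6 applied to $u'$ gives $g(0)>g(-t)$. Applied to $-u''$, it gives $g'(0)<g'(-t)$. No pixel step joins such images. This argument only uses that Fourier steps multiply the coefficients by positive numbers.

Now suppose that $u$ is also *flat*, meaning that all its amplitudes equal one. A Fourier step applied to $u$ or $-u$ is then multiplication by a positive constant, which is also a pixel step. So there is a shortest chain from $u$ to $-u$ that begins and ends with pixel steps. It alternates between the two kinds and contains at least three Fourier steps. Its length is therefore at least seven. It remains to construct flat images with rigid rankings.

On $\mathbb Z_N$, let $f(0)=0$ and $f(x)=N/2-x$ for $1\le x<N$. This function is odd, so $\hat f$ is purely imaginary, and $\hat u=\exp(\varepsilon\hat f)$ defines a flat image. Since $u=\delta_0+\varepsilon f+O(\varepsilon^2)$, its ranking is $0,1,\dots,N-1$ for small $\varepsilon$.

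If $t$ has order two, set $\hat u(\chi)=1$ whenever $\chi$ is real or $\chi(t)=-1$. Give the remaining conjugate pairs amplitude one and independent uniform phases. Then
$$u=\tfrac12(\delta_0-\delta_t)+p,\qquad p(x+t)=p(x).$$
For large $N$, Hoeffding's inequality and a union bound give $\max|p|<1/4$ with positive probability. If $x-x'\notin\{0,t\}$, at least $N/4>4$ characters with $\chi(t)=1$ distinguish $x$ from $x'$, and one of them is non-real. So $p$ almost surely takes different values on different cosets. Fix such a $p$. A small generic perturbation of the phases at the non-real characters with $\chi(t)=-1$ separates the two members of each coset. The resulting image is flat and has a rigid ranking.

Finally, on any large grid, generic phases give a flat tie-free image $u$. Two images with opposite rankings have negative covariance. Two nonconstant images joined by a Fourier step have positive covariance, by Parseval's identity. Hence reaching $-u$ takes at least two Fourier steps, and by flatness at least five steps in total. The upper bounds follow from Theorem VI.5. ∎

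## VII. Use Cases

### A. Replacing All but a Few Pixels

Four of the seven steps can be saved if the source is generic and a few pixels may be wrong. The location of these pixels can be fixed in advance.

**Proposition VII.1.** *Every sufficiently large grid contains a set $X$ of $O(\log^3N)$ pixels with the following property. For every regular image $u$ and every image $v$, a Fourier step, a pixel step and a Fourier step take $u$ to an image that equals $v$ outside $X$.*

*Proof.* Let $X$ be balanced, and take $b\in U(u)$ from Lemma VI.2. Since $U(u)$ is an open cone, it contains $v+Cb$ for large $C$. By Lemma VI.1, the sharpenings of $u$ and $v+Cb$ have the same ranking. ∎

### B. Grids of Ordinary Size

The threshold $N_0$ given by our estimates is very large. With four additional steps, it can be replaced by 17.

**Proposition VII.2.** *If $N\ge17$, then $K(G)\le11$.*

*Proof.* Write $a\asymp a'$ if the two images are joined by a Fourier step, a pixel step and a Fourier step. For regular images, this holds in two situations.

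(i) They have the same list of leading characters, with the same phases. This is Lemma VI.1.

(ii) They have the same phases at all nontrivial characters, and the image $p$ with these phases and unit amplitudes is tie-free. Indeed, Fourier steps bring both images arbitrarily close to $p$, up to additive constants.

Choose regular images $a$ and $a'$ with the rankings of the source and the target. Let $\Gamma$ consist of the leading characters of $a'$ and their conjugates. Since $|\Gamma|\le2\log_2N<N/2$, the complement of $\Gamma$ generates the dual group. We define three regular images.

- The image $a_1$ has the phases of $a$. Its amplitudes are distinct up to conjugation, and are larger outside $\Gamma$ than on $\Gamma$. Its leading characters therefore lie outside $\Gamma$.
- The image $a_2$ is obtained from $a_1$ by replacing the phases on $\Gamma$ with those of $a'$.
- The image $a_3$ has the phases of $a_2$ and the amplitudes of $a'$.

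Any two pixels are distinguished by at least $N/2>4$ characters, hence by a non-real one. After a small generic perturbation of the phases of $a$ and $a'$, the unit-amplitude images belonging to $a$ and $a_2$ are therefore tie-free. Applying (ii), (i), (ii), (i) in turn gives
$$a\asymp a_1\asymp a_2\asymp a_3\asymp a'.$$
Merging consecutive Fourier steps leaves nine steps. One pixel step at each end completes the chain. ∎

### C. Duplicate Values and Color

Some assumption on the source is necessary, since a periodic image stays periodic under both kinds of step. Ours is the absence of duplicate values, which the function `make_unique` of [1] provides. The target may have duplicates if the last map is allowed to be nondecreasing: one aims for any ranking compatible with it. For color images processed channel by channel, the results apply to each channel.

## VIII. Conclusion

Pixel ranking and Fourier phase are each preserved by one version of Redistributor, but on tie-free images the two versions have no common invariant. The number of steps needed to exchange one picture for another does not grow with the resolution. On large grids it is exactly seven, except possibly when both side lengths are odd and share a factor. In that case we have only shown that it lies between five and seven.

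Our constructions use histograms with extremely uneven spacing and assume exact arithmetic, so they do not conflict with the experiments in [1]. They show that a guarantee of content fidelity for a mixed pipeline must restrict the reference histograms, since monotonicity and preservation of phase do not provide one.
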